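\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate,1]{label={(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{exa}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}

\title{Beyond Definable Losses: Asymptotic Optimality and Divergence\\ for the True Risk of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient flows for the true risk of deep neural networks, that is, the expected loss under a data distribution. Unlike the empirical risk, this function need not be definable in any o-minimal structure, so the usual Kurdyka--{\L}ojasiewicz theory does not apply. We prove that its conclusions nevertheless hold near the Bayes risk, on the whole unbounded parameter space. For every architecture, every common activation function including ReLU and GELU, every target function and a large class of input distributions, there is a threshold $\varepsilon>0$ such that each gradient flow which comes within $\varepsilon$ of the Bayes risk converges to it. The parameters then either converge to a global minimizer or diverge to infinity, and their growth is tied to the decay of the risk by an exact scaling relation. For these distributions, this removes the definability hypothesis from the divergence theorem of Kranz, Gallon, Dereich and Jentzen. We also obtain polynomial divergence for classification without a margin, and a version for online stochastic gradient descent. The results rest on gradient inequalities for expectations of arbitrary nonnegative functions definable in the Pfaffian closure of the real field.
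\end{abstract}

\section{Introduction}
A neural network is trained on samples but judged by its true risk. The true risk is also the function that stochastic gradient descent (SGD) follows when every sample is used once. Yet the most general convergence theory for non-convex training, which is based on o-minimal geometry \cite{Kurdyka,BDLS}, is essentially a theory of finite sums. A finite average of definable functions is definable. For an expectation, we know of no such statement that covers even $\tanh$ networks.

This obstacle is visible in the work of Kranz, Gallon, Dereich and Jentzen \cite{SAD}. They show that a definable loss has a threshold $\varepsilon>0$ such that all gradient flows starting within $\varepsilon$ of the infimum are asymptotically optimal. They deduce that well-initialized flows for nonlinear polynomial targets diverge to infinity. For finite datasets these theorems are unconditional. For continuous data they \emph{assume} that the true risk is definable \cite[Theorem 2.8 and Corollary 3.6]{SAD}. This assumption can already fail for one neuron and a positive Lipschitz density (Example~\ref{ex-nondefinable}). The following question therefore remained open:
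\begin{quote}
If an architecture can get arbitrarily close to the Bayes risk, does every well-initialized gradient flow of the true risk do so?
\end{quote}
The main difficulty lies at infinity. Minimizers often do not exist, and as the weights grow, the error of a network can concentrate on thin moving sets. Analyticity and compactness arguments give no information about this regime.

\subsection{Contributions}
We answer the question affirmatively. Let $\cL$ be the true risk, normalized so that the Bayes risk is zero. Our main result, Theorem~\ref{thmA}, is a \textbf{threshold theorem and dichotomy for the true risk}. There is an $\varepsilon>0$ such that every gradient flow which enters $\{\cL<\varepsilon\}$ has risk tending to zero and either
\begin{itemize}
\item has finite length and converges to a global minimizer, or
\item diverges to infinity.
\end{itemize}
Depth, width and input dimension are arbitrary, the activation may be nonsmooth, and the target is only required to be measurable and suitably integrable. The input distribution may for instance be Gaussian, or have any positive Lipschitz density on a cube, or be the image of such a distribution under a generative network.

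We draw the following consequences.
\begin{itemize}
\item \textbf{Divergence for polynomial targets} holds for the true risk without assuming that it is definable (Corollary~\ref{corPoly}).
\item A \textbf{scaling relation} links the growth exponent of the parameters to the decay exponent of the risk. For classification without a margin it forces polynomial growth (Corollary~\ref{corClass}), in contrast with the logarithmic behavior known for finite separable datasets \cite{Soudry,LyuLi}.
\item For smooth activations, \textbf{online SGD} with decreasing step sizes has the same threshold, with no boundedness assumption on the iterates (Theorem~\ref{thmSGD}).
\end{itemize}

These statements follow from \textbf{gradient inequalities for expectations} (Theorem~\ref{thmB}), which do not refer to neural networks. They extend the inequality of Kurdyka \cite{Kurdyka} and the theorem of D'Acunto \cite{DAcunto}, at the level zero, from definable functions to their integrals. The idea is to split
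\[\log\cL=\text{(a definable function)}+\text{(a bounded error)}\]
in such a way that the increments of the error are dominated by a definable function whose sums along definable curves are bounded. The error may oscillate infinitely often. But as $\cL\to0$, the definable part drops by an infinite amount, and the error has too little variation to cancel this drop.

Section~\ref{sec-dichotomy} contains the setting, the dichotomy and the gradient inequalities. Section~\ref{sec-divergence} treats divergence and SGD. Section~\ref{sec-examples} shows by counterexamples why the hypotheses are needed, and Section~\ref{sec-conclusion} concludes. The proofs are in the Appendix.

\subsection{Related work}
The closest work is \cite{SAD}, from which we take the threshold statement, the class of SAD activations and the approximation of polynomials. Do, Jentzen and Kuckuck \cite{DJK} recently proved directional convergence for all definable $C^1$ potentials and applied it to empirical risks. Divergent flows are observed numerically in \cite{SAD,Martinelli}.

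Parametric integrals of globally subanalytic functions are definable in an o-minimal structure \cite{CLR,CM}. Bolte, Le and Pauwels \cite{BLP} use this to analyze SGD. That class contains ReLU networks, but neither the Gaussian density nor $\tanh$, softplus or GELU on the whole line. For the true risk, convergence of \emph{non-divergent} trajectories is established for analytic networks with compactly supported data in \cite{DK} and for ReLU networks with piecewise polynomial data in \cite{JRdeep}. Convergence to zero true risk is known in specific realizable models. Examples are shallow ReLU networks with scalar input, a positive Lipschitz density and random restarts \cite{JRshallow}, and two-layer teacher--student models with Gaussian input \cite{ZGJ}. Unlike ours, the threshold in \cite{ZGJ} is quantitative.

Our proofs use the Pfaffian closure \cite{Speissegger} and its structure theory \cite{LS00,LS10,LMS}. Testing an inequality along a definable curve of worst points is Kurdyka's method \cite{Kurdyka}. We also adapt asymptotic integration in Hardy fields of finite rank \cite{Rosenlicht}, the Knothe rearrangement \cite{Knothe}, and the chain rule and projection formula of nonsmooth tame optimization \cite{BDLS,BP,BLP}.

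\subsection{Limitations and outlook}
Our theorems have content when the architecture can approach the Bayes risk, possibly only with diverging weights. If it cannot, a threshold above the infimum need not exist (Example~\ref{ex-positive}). We do not settle whether it always exists when the target and the density are both definable.

As in \cite{SAD}, the threshold is not explicit and a good initialization is required. Our SGD result does not cover constant step sizes or Adam. We work in one fixed o-minimal structure, which contains all the activation and loss functions listed in \cite{SAD}. We report no experiments.

\section{A dichotomy for the true risk}\label{sec-dichotomy}
We refer to \cite{vdD} for o-minimal structures. Throughout, \emph{definable} means definable with real parameters in the Pfaffian closure of the real field \cite{Speissegger}. This structure is o-minimal. It contains all semialgebraic sets and all Pfaffian functions, such as $\exp$, $\arctan$ and $\operatorname{erf}$. In particular, the logistic, $\tanh$, softplus, swish, GELU, Mish, ELU, softsign and ReLU functions are definable.

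\begin{defi}[Admissible distributions]\label{def-admissible}
A probability measure $\mu$ on $\R^n$ is \emph{admissible} if it is the image, under a definable map $\tau\colon\R^m\to\R^n$, of a measure of the form
\[p(z)\,e^{V(\Phi(z))}\,dz,\]
where $p\colon\R^m\to[0,\infty)$ is definable, $\Phi\colon\R^m\to\R^{m'}$ is bounded and definable, and $V\colon\R^{m'}\to\R$ is an arbitrary Lipschitz function.
\end{defi}

\begin{exa}
The following distributions are admissible.
\begin{enumerate}
\item Those with a definable density, such as Gaussian mixtures.
\item Those with a positive Lipschitz density on a compact definable set $K$. Take $p=1_K$ and $\Phi(z)=z1_K(z)$.
\item Empirical measures of finite datasets. Take $\tau$ piecewise constant.
\item Images of admissible distributions under definable maps. These may be supported on sets of lower dimension.
\end{enumerate}
\end{exa}

\begin{defi}[Architectures]
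An \emph{architecture} is a tuple $(d_0,\dots,d_k,\psi)$ of layer sizes and a definable, locally Lipschitz activation $\psi\colon\R\to\R$. For $\theta=(W_1,b_1,\dots,W_k,b_k)\in\R^d$, its \emph{response} is
\[\cN_\theta=A_k\circ\psi\circ A_{k-1}\circ\dots\circ\psi\circ A_1,\qquad A_i(x)=W_ix+b_i,\]
where $\psi$ acts coordinatewise.
\end{defi}

\begin{defi}[Loss functions]\label{def-loss}
Let $Y\subseteq\R^{d_k}$ be definable. A \emph{loss} is a definable function $\ell\colon\R^{d_k}\times Y\to[0,\infty)$ which is $C^1$ in its first argument and admits a definable map $\pi\colon\R^{d_k}\to\R^{d_k}$ such that $\ell(a_j,y)\to0$ implies $\pi(a_j)\to y$.
\end{defi}

Examples are the squared error and the Huber loss with $\pi=\mathrm{id}$, the logistic loss $\log(1+e^{-ya})$ with $Y=\{\pm1\}$ and $\pi=\tanh$, and the Kullback--Leibler divergence $\mathrm{KL}(y\,\|\operatorname{softmax}a)$ with $\pi=\operatorname{softmax}$.

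Given a distribution $\mu$ on $\R^{d_0}$ and a measurable target $f\colon\R^{d_0}\to Y$, the \emph{true risk} is
\[\cL(\theta)=\E_{x\sim\mu}\big[\ell(\cN_\theta(x),f(x))\big].\]
This includes noisy labels $y$. For the squared error and the cross-entropy, take $f(x)=\E[y\mid x]$. Then $\cL$ is the expected loss minus the Bayes risk, and both functions have the same gradient flows.

\begin{defi}[Gradient flows]\label{def-flow}
Let $\partial\psi(s)$ be the closed interval between the one-sided derivatives of $\psi$ at $s$. Let $B(\theta,x)\subseteq\R^d$ be the set of results of backpropagation for $\theta\mapsto\ell(\cN_\theta(x),f(x))$, where each neuron may use any element of $\partial\psi(s)$ in place of $\psi'(s)$. We call the risk \emph{integrable} if $\cL(0)<\infty$ and, for every $r$, some $\mu$-integrable function of $x$ bounds $\|v\|$ for all $v\in B(\theta,x)$ with $\|\theta\|\le r$. In this case we set
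\[\cG(\theta)=\Big\{\textstyle\int v\,d\mu \;\Big|\; v\text{ measurable},\ v(x)\in\operatorname{conv}B(\theta,x)\text{ for $\mu$-almost all }x\Big\}.\]
A \emph{gradient flow} is a locally absolutely continuous curve $\Theta\colon[0,\infty)\to\R^d$ with $\Theta'(t)\in-\cG(\Theta(t))$ for almost all $t$. A number $c$ is a \emph{generalized critical value} if there are $\theta_j$ and $v_j\in\cG(\theta_j)$ with $\cL(\theta_j)\to c$ and $(1+\|\theta_j\|)\|v_j\|\to0$.
\end{defi}

If $\psi$ is $C^1$, then $\cG(\theta)=\{\nabla\cL(\theta)\}$ and these are the usual notions. For all the losses above, the risk is integrable as soon as $\psi$ is Lipschitz and $x$ and $f(x)$ have finite second moments.

\begin{theorem}[Threshold and dichotomy for the true risk]\label{thmA}
Fix an architecture, a loss, an admissible distribution $\mu$ and a measurable target $f$ with integrable risk $\cL$. Then there is an $\varepsilon>0$ such that $(0,\varepsilon)$ contains no generalized critical value, and such that every gradient flow $\Theta$ with $\cL(\Theta(t_0))<\varepsilon$ for some $t_0$ has the following properties.
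\begin{enumerate}
\item\label{A-opt} We have $\lim_{t\to\infty}\cL(\Theta(t))=0$.
\item\label{A-dich} Either $\Theta$ has finite length and converges to a global minimizer of $\cL$, or $\lim_{t\to\infty}\|\Theta(t)\|=\infty$.
\item\label{A-rate} Put $M(t)=1+\max_{s\le t}\|\Theta(s)\|$. Then $\cL(\Theta(t))=o(M(t)^{2+\delta}/t)$ for every $\delta>0$, and
\[2\limsup_{t\to\infty}\frac{\log M(t)}{\log t}=\max\Big\{0,\ 1+\limsup_{t\to\infty}\frac{\log\cL(\Theta(t))}{\log t}\Big\}.\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app-A}.
\end{proof}

\begin{rem}
If $\inf\cL=0$, then $\{\cL<\varepsilon\}$ is nonempty and open. A random initialization with full support therefore leads to zero limiting risk with positive probability. This covers every teacher--student problem in which the student can represent the teacher, whatever the depth and the degeneracy of the teacher.
\end{rem}

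We now state the general result behind Theorem~\ref{thmA}. The \emph{slope} of a function $\cL\colon P\to\R$ on a set $P\subseteq\R^d$ is
\[|\nabla\cL|(\theta)=\limsup_{P\ni\theta'\to\theta}\frac{(\cL(\theta)-\cL(\theta'))_+}{\|\theta-\theta'\|}\in[0,\infty],\]
with the value $0$ at isolated points. At an interior point where $\cL$ is differentiable, it equals $\|\nabla\cL(\theta)\|$.

\begin{theorem}[Gradient inequalities for expectations]\label{thmB}
Let $P\subseteq\R^d$ and $g\colon P\times\R^n\to[0,\infty)$ be definable, let $\mu$ be admissible, and suppose that $\cL(\theta)=\int g(\theta,x)\,d\mu(x)$ is finite for all $\theta\in P$.
\begin{enumerate}
\item\label{B-gap} There are $\varepsilon>0$ and a nonincreasing function $R\colon(0,\varepsilon)\to[1,\infty)$ such that
\begin{equation}\label{eq-gap}
\big(\|\theta\|+R(\cL(\theta))\big)\,|\nabla\cL|(\theta)\ge\cL(\theta)\qquad\text{whenever }0<\cL(\theta)<\varepsilon.
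\end{equation}
\item\label{B-KL} For every $\delta>0$ there are $\varepsilon_\delta>0$ and a continuous nondecreasing function $\kappa\colon(0,\varepsilon_\delta)\to(0,\infty)$ with $\int_0^{\varepsilon_\delta}\kappa(s)\,\frac{ds}s<\infty$ such that
\begin{equation}\label{eq-KL}
(1+\|\theta\|)^{1+\delta}\,|\nabla\cL|(\theta)\ge\frac{\cL(\theta)}{\kappa(\cL(\theta))}\qquad\text{whenever }0<\cL(\theta)<\varepsilon_\delta.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app-B}.
\end{proof}

Inequality \eqref{eq-KL} is a global, weighted Kurdyka--{\L}ojasiewicz inequality with desingularizing function $\varphi(s)=\int_0^s\kappa(u)\,\frac{du}u$. Inequality \eqref{eq-gap} has the exponent $1$ on $\|\theta\|$, which is what controls divergent flows. No continuity of $g$ is required. The theorem applies equally to models with attention or normalization layers, and to the Kullback--Leibler divergence from a fixed Gaussian mixture to a parametrized one.

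\section{Divergence for polynomial targets and for classification}\label{sec-divergence}
Following \cite{SAD}, we call a definable activation \emph{SAD} if it is analytic and grows at most linearly. The logistic, $\tanh$, softplus, swish, GELU and Mish functions are SAD. The next statement is \cite[Corollary 3.6]{SAD} for the squared error and admissible densities, with the hypothesis ``$\cL$ is definable'' removed.

\begin{cor}[Divergence for polynomial targets]\label{corPoly}
Let $f\colon\R^{d_0}\to\R^{d_k}$ be a polynomial of degree $n\ge2$, let $\psi$ be SAD and not a polynomial, and let $\ell$ be the squared error. Suppose that some hidden layer has at least $d_k\big(\binom{n+d_0}{d_0}-d_0\big)$ neurons, that all earlier layers have at least $d_0$, and that all later layers have at least $d_k$. Let $\mu$ be admissible, with a Lebesgue density and finite moments of all orders. Then $\inf\cL=0$, and there is an $\varepsilon>0$ such that every gradient flow which enters $\{\cL<\varepsilon\}$ satisfies
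\[\cL(\Theta(t))\to0\qquad\text{and}\qquad\|\Theta(t)\|\to\infty.\]
\end{cor}

A finite separable dataset always has a positive margin. Under a continuous distribution the classes may touch, and this changes the speed of divergence.

\begin{cor}[Polynomial divergence for classification]\label{corClass}
Let $\psi$ be Lipschitz, let $d_k=1$, and let $\ell$ be the logistic loss. Let $\mu$ be admissible with finite first moment, and let $f\colon\R^{d_0}\to\{\pm1\}$ be measurable. Suppose that there is an open cube on which $\mu$ dominates a positive multiple of Lebesgue measure and on which $f$ is not Lebesgue-almost everywhere constant. Then there is an $\varepsilon>0$ such that every gradient flow which enters $\{\cL<\varepsilon\}$ satisfies $\cL(\Theta(t))\to0$, $\|\Theta(t)\|\to\infty$ and
\[\liminf_{t\to\infty}\frac{\log M(t)}{\log t}\ge\frac1{k+2}.\]
\end{cor}
\begin{proof}[Proof of Corollaries~\ref{corPoly} and~\ref{corClass}]
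See Appendix~\ref{app-cor}.
\end{proof}

The set $\{\cL<\varepsilon\}$ in Corollary~\ref{corClass} is nonempty whenever $f\cN_\theta>0$ almost surely for some $\theta$, as one sees by rescaling the last layer. The exponent is attained for $k=1$. If $\mu$ is uniform on $[-1,1]$ and $f=\operatorname{sign}$, the flow with zero bias solves $w'=\int_0^1x(1+e^{wx})^{-1}dx\asymp w^{-2}$, so that $w(t)\asymp t^{1/3}$.

We turn to online SGD. Let $(x_n,y_n)_{n\ge1}$ be independent copies of a random pair $(x,y)$. For deterministic step sizes $\gamma_n\in(0,1]$, put $t_n=\gamma_1+\dots+\gamma_n$ and
\[\theta_n=\theta_{n-1}-\gamma_n\nabla_\theta\|\cN_\theta(x_n)-y_n\|^2\big|_{\theta=\theta_{n-1}}.\]

\begin{theorem}[Threshold for online SGD]\label{thmSGD}
Let $\psi$ be definable, Lipschitz and $C^2$. Suppose that the law of $x$ is admissible and that $(x,y)$ has finite moments of all orders. Let $\cL$ be the true risk for the squared error and the target $f(x)=\E[y\mid x]$. Then there are $\varepsilon>0$ and $q\in\N$ with the following property. For every $\theta_0$ with $\cL(\theta_0)<\varepsilon$ there is a constant $C$ such that, for all step sizes with $t_n\to\infty$,
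\[\mathbb P\Big(\lim_{n\to\infty}\cL(\theta_n)=0\Big)\ge1-C\sum_{n\ge1}\gamma_n^2(1+t_n)^q.\]
In the situation of Corollary~\ref{corPoly}, we have $\|\theta_n\|\to\infty$ on this event.
\end{theorem}
\begin{proof}
See Appendix~\ref{app-SGD}.
\end{proof}

For $\gamma_n=\eta n^{-\alpha}$ with $\frac{q+1}{q+2}<\alpha\le1$, the failure probability is $O(\eta^2)$.

\section{Counterexamples}\label{sec-examples}
The first example shows that Theorem~\ref{thmA} cannot be reduced to the definable case. The others show that our hypotheses cannot simply be dropped. All networks in this section use the squared error.

\begin{exa}[A true risk that is not definable]\label{ex-nondefinable}
Let $\mu$ have a density proportional to $2+x^3\sin(1/x)$ on $[0,1]$. It is admissible. Take $f=0$ and one logistic neuron. The risk of $x\mapsto\psi(w(x-s))$ tends to $\mu([s,1])$ as $w\to\infty$. If $\cL$ were definable in some o-minimal structure, then so would be this function of $s$, and hence the density. But one level set of the density is infinite and discrete.
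\end{exa}

\begin{exa}[No threshold above a positive infimum]\label{ex-positive}
Take one ReLU neuron and the uniform distribution on $[0,1]$. The variance $v(s)$ of $(x-s)_+$ decreases in $s\in[0,1]$. Choose $q\in C_c^\infty((\frac12,1))$ with $0\le q\le1$ which has local maxima $s_j$ with $q(s_j)<1$ and $q(s_j)\to1$. Put $F=q\sqrt v$ and $f=F''$.

Then $f$ is orthogonal to the affine functions, and its inner product with both $(x-s)_+$ and $(s-x)_+$ is $F(s)$. Since $v(s)\le v(1-s)$ for $s\ge\frac12$, the least risk of a response with its kink at $s$ is $\|f\|_{L^2}^2-q(s)^2$. Each $s_j$ therefore gives a non-global local minimum, and the risks of these local minima converge to $\inf\cL=\|f\|_{L^2}^2-1$.
\end{exa}

\begin{exa}[No threshold for a general smooth density]
Let $\mu$ have a compactly supported $C^\infty$ density with $\mu((-1,0))>0$, whose support meets $(0,\infty)$ in infinitely many disjoint intervals accumulating at $0$. Choose intervals $[s_j,s_j']\subset(0,1)$ disjoint from the support with $s_j'\to0$. Take two ReLU neurons and $f=\operatorname{sign}$. Let $c_j$ be the mean of $f$ conditioned on $x<s_j$, and consider the response
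\[c_j+\frac{1-c_j}{s_j'-s_j}\big((x-s_j)_+-(x-s_j')_+\big).\]
On the support of $\mu$, all nearby parameters give functions that are constant to the left of the gap and affine to its right. The displayed response is the best such function, so it is a local minimum. Its risk is positive and at most $4\mu((0,s_j))$, which tends to $0$.
\end{exa}

\begin{exa}[H\"older densities do not suffice in Theorem~\ref{thmB}]
Let $b\ge2$ and let $\mu$ have a density proportional to $2+x^{b-1}\sin(x^{-b})$ on $[0,1]$. This density is positive and H\"older continuous with exponent $\frac{b-1}{b+1}$, which can be arbitrarily close to $1$. Let $g(\theta,\cdot)$ be the indicator function of $[\theta,\theta+\theta^{b+2}]$ for $0<\theta<\frac12$. Up to a constant factor,
\[\cL(\theta)=\theta^{b+2}\big(2+\theta^{b-1}\sin(\theta^{-b})+O(\theta^b)\big).\]
Over one period of the sine, the first factor changes by a relative amount $O(\theta^b)$, while the second oscillates with amplitude $\theta^{b-1}$. Hence $\cL$ has local minima with positive values tending to $0$.
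\end{exa}

\section{Conclusion}\label{sec-conclusion}
Taking an expectation can destroy definability, but for admissible distributions it preserves the gradient inequalities at the level zero (Theorem~\ref{thmB}). For neural networks, this means that whenever an architecture can approximate the Bayes predictor, every well-initialized gradient flow does so, whether or not the parameters stay bounded (Theorem~\ref{thmA}). The divergence found in \cite{SAD} is therefore a property of the true risk as well, and it persists under online SGD. Explicit thresholds and misspecified definable targets are the natural next problems.

\newpage
\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

We freely use cell decomposition, the monotonicity theorem, definable choice and dimension theory \cite{vdD}. Two consequences occur repeatedly. A definable subset of $\R$ of finite Lebesgue measure is bounded. In a definable family of functions of one variable, all members are piecewise $C^1$ and monotone, with a uniformly bounded number of pieces. Definable functions may take the value $\infty$ on a definable set. We quote three further results.
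\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} The domain of a definable function can be partitioned into finitely many analytic cells on which the function is analytic \cite{LS00}.
\item\label{F2} Every definable set is a finite union of coordinate projections of sets $A\cap W$. Here $A$ is semialgebraic, and $W$ is a definable submanifold of a semialgebraic $C^2$ manifold $M$ with $T_pW=E(p)$ for all $p\in W$, where $E$ is a semialgebraic $C^1$ distribution on $M$ \cite[Main Theorem and Corollary 1]{LS10}.
\item\label{F3} Let $Z\subseteq\R^d\times\R^n$ be definable, $(\theta_j)$ a sequence in $\R^d$ and $\mathcal U$ an ultrafilter on $\N$. Then the set of all $x$ with $\{j\mid(\theta_j,x)\in Z\}\in\mathcal U$ is definable. This is the definability of types over $\R$ \cite{MS}.
\end{enumerate}

\section{A definable change of variables}\label{app-model}
This section provides a tool for the proof of Theorem~\ref{thmB}. It rewrites an integral as a definable factor times an integral over the unit cube whose integrand is bounded above and below.

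\subsection*{Idea of proof}
In one variable, we look for an antiderivative up to a bounded factor. The candidates come from iterated logarithmic derivatives, as in asymptotic integration \cite{Rosenlicht}. If the first candidates all fail, the logarithmic derivatives decrease rapidly in size. An algebraic relation between them then forces one of them to be constant up to a bounded factor, and this also yields an antiderivative. Several variables are treated one at a time, as in \cite{Knothe}.

The first lemma is known (compare \cite{LMS}). We derive it from \ref{F2}.

\begin{lemma}\label{lem-DA}
If $f$ is definable and analytic on an open interval, then the field $\R(f,f',f'',\dots)$ has finite transcendence degree over $\R$.
\end{lemma}
\begin{proof}
By \ref{F2}, there is a set $A\cap W$ whose projection to the first two coordinates is an infinite subset of the graph of $f$. Call a definable $C^1$ curve $\gamma$ in $A\cap W$ a \emph{lift} if it is defined on an open interval and $\gamma_1(t)=t$. Lifts exist by definable choice.

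Choose a semialgebraic set $S\subseteq A\cap M$ of minimal dimension $e$ that contains a lift. In any finite semialgebraic partition of $S$, one piece contains a lift, and this piece has dimension $e$. So we may assume that $S$ is an analytic cell. The points $p\in S$ at which $T_pS\cap E(p)$ contains a vector with first coordinate $1$ form a semialgebraic set containing a lift. By semialgebraic choice and a further partition, we may therefore assume that $S$ carries an analytic semialgebraic tangent vector field $\xi$ with $\xi(p)\in E(p)$ and $\xi_1=1$.

Let $\gamma$ be a lift in $S$, and let $\zeta$ be the integral curve of $\xi$ with $\zeta(t_0)=\gamma(t_0)$. Then $\zeta(t)\in W$ for $t$ near $t_0$. Indeed, in local coordinates $(y,z)$ on $M$, the distribution reads $dz=F(y,z)\,dy$ with $F$ of class $C^1$, and $W$ is a graph $z=w(y)$. Along $\zeta$, both $z(t)$ and $w(y(t))$ solve the same initial value problem.

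Thus $\zeta(t)\in A\cap W$ and $\zeta_1(t)=t$, so $\zeta_2=f$ near $t_0$. It follows that $f^{(j)}=(\xi^jx_2)\circ\zeta$, where $\xi$ acts as a derivation. The functions $\xi^jx_2$ are semialgebraic on $S$, so any $e+1$ of them satisfy a nontrivial polynomial relation. By the identity theorem, any $e+1$ derivatives of $f$ are algebraically dependent.
\end{proof}

\begin{lemma}\label{lem-primitive}
Let $g\colon\R^d\times\R\to[0,\infty)$ be definable. Then there are a definable $G\colon\R^d\times\R\to\R$ and a constant $C$ such that, for every $\theta$ and all but finitely many $x$,
\[g(\theta,x)\le|\partial_xG(\theta,x)|\le Cg(\theta,x).\]
\end{lemma}
\begin{proof}
Call a definable set $Z\subseteq\R^d\times\R$ \emph{good} if there are a definable $G$ on $Z$ and a constant $C$ such that $g/C\le|\partial_xG|\le Cg$ at all but finitely many points of each fiber $Z_\theta$. Definable subsets and finite unions of good sets are good. So are $\{g=0\}$ and all definable sets with finite fibers. By \ref{F1}, it suffices to show that $X$ is good, where $X$ is an analytic cell whose nonempty fibers are open intervals and on which $g$ is analytic and positive.

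Put $D=g^{-1}\partial_x$. Starting from $X_0=X$, $y_0=x$ and $u_0=1/g$, define
\[y_{j+1}=\log|u_j|\quad\text{and}\quad u_{j+1}=\frac{Du_j}{u_j}\quad\text{on }X_j,\qquad X_{j+1}=X_j\cap\{u_{j+1}\ne0\}.\]
These functions are definable and analytic, and $Dy_j=u_j$. We seek $G$ with $|DG|$ between two positive constants. A \emph{segment} of a definable set $Z$ is a connected component of the interior of a fiber $Z_\theta$. Infima over the segment through a point, and limits at its ends, depend definably on that point.

\textbf{Step 1:} \emph{A definable set $Z\subseteq X_j$ is good if $y_{j+1}$ has uniformly bounded oscillation on its segments.}
Take $G=y_j/\inf|u_j|$, with the infimum over the segment. Then $|DG|=|u_j|/\inf|u_j|$ is at least $1$ and uniformly bounded. In particular, $X_j\setminus X_{j+1}$ is good.

\textbf{Step 2:} \emph{For $j\ge1$ and $\eta>0$, the set $X_j\cap\{|u_{j+1}|\ge\eta|u_j|\}$ is good.}
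Put $q=u_{j+1}/u_j$. On the part where $\eta\le|q|\le3$, take $G=1/u_j$, which gives $DG=-q$. On the part where $|q|>3$, the function $\rho=u_{j-1}/u_j$ satisfies
\[D\rho=u_{j-1}(1-q),\qquad\text{hence}\qquad|D\rho|\ge2|Dy_{j-1}|>0.\]
On each segment of this part, $\rho$ has no zero, so $|\rho|$ is strictly monotone. Let $y_*$ be the limit of $y_{j-1}$ at the end towards which $|\rho|$ decreases. Integrating the last inequality shows that $y_*$ is finite and that $|y_{j-1}-y_*|\le|\rho|/2$. Therefore $G=(y_{j-1}-y_*)/u_{j-1}$ satisfies
\[DG=1-\frac{y_{j-1}-y_*}{\rho}\in\Big[\frac12,\frac32\Big].\]

\textbf{Step 3:} \emph{An algebraic relation of uniformly bounded degree.}
If some $X_n$ is empty, Step 1 finishes the proof. Assume otherwise. By induction, $u_{j+1}$ is a quotient of analytic functions on the connected manifold $X$ whose denominator has no zero on $X_j$. Hence all $X_n$ are open and dense in $X$.

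For $n\ge1$, let $W_n$ be the Wronskian with respect to $x$ of all monomials $u^\alpha$ of degree at most $n$ in $u_0,\dots,u_n$. It is also a quotient of analytic functions on $X$. Suppose that no $W_n$ vanishes identically. Baire's theorem then gives a point $(\theta,x)\in\bigcap_nX_n$ at which all $W_n$ are nonzero. So the germs of $u_0(\theta,\cdot),u_1(\theta,\cdot),\dots$ at $x$ are algebraically independent. They lie in the field generated by $g(\theta,\cdot)$ and its derivatives, which contradicts Lemma~\ref{lem-DA}.

Fix $n$ with $W_n\equiv0$. Analytic functions on an interval with vanishing Wronskian are linearly dependent. By the identity theorem and definable choice, there are definable coefficients $a_\alpha(\theta)$, not all zero for any $\theta$, with
\[\sum_\alpha a_\alpha(\theta)\,u^\alpha=0\quad\text{on }X_n.\]

\textbf{Step 4:} \emph{Conclusion.}
Let $N$ be the number of monomials and put $\eta=1/(2n+1)$. At each point of $X_n$, the largest term of this relation is nonzero, and another term is at least $1/N$ times as large. By Steps 1 and 2, it remains to treat, for each pair $\alpha\ne\beta$, the set $Z\subseteq X_{n+1}$ on which
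\[0<\frac{|a_\alpha u^\alpha|}N\le|a_\beta u^\beta|\le|a_\alpha u^\alpha|\qquad\text{and}\qquad|u_{i+1}|\le\eta|u_i|\quad(1\le i\le n).\]
The function $F=\sum_{i=0}^n(\alpha_i-\beta_i)y_{i+1}$ has oscillation at most $\log N$ on each segment of $Z$. Let $j$ be the least index with $\alpha_j\ne\beta_j$. On $Z$ we have
\[|DF|\ge|u_{j+1}|\Big(1-\frac{n\eta}{1-\eta}\Big)=\frac12|Dy_{j+1}|>0.\]
So $F$ is monotone on each segment, and the oscillation of $y_{j+1}$ there is at most $2\log N$. By Step 1, $Z$ is good.
\end{proof}

\begin{prop}\label{prop-model}
Let $P\subseteq\R^d$ and $g\colon P\times\R^m\to[0,\infty)$ be definable. Then there are a constant $C$ and definable maps
\[c\colon P\to[0,\infty],\qquad T\colon P\times(0,1)^m\to\R^m,\qquad h\colon P\times(0,1)^m\to[1/C,1]\]
with the following properties. If $c(\theta)=\infty$, then $\int g(\theta,x)\,dx=\infty$. If $c(\theta)<\infty$, then every bounded Borel function $w\ge0$ satisfies
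\begin{equation}\label{eq-model}
\int_{\R^m}w(x)g(\theta,x)\,dx=c(\theta)\int_{(0,1)^m}w(T(\theta,u))\,h(\theta,u)\,du.
\end{equation}
In particular, $c(\theta)/C\le\int g(\theta,x)\,dx\le c(\theta)$.
\end{prop}
\begin{proof}
Let $m=1$ and take $G$ from Lemma~\ref{lem-primitive}. Put $\tilde g=|\partial_xG|$ where this derivative exists, and $\tilde g=0$ elsewhere. The function $F(\theta,x)=\int_{-\infty}^x\tilde g(\theta,s)\,ds$ is definable, because it is a sum of boundedly many absolute differences of one-sided limits of $G(\theta,\cdot)$. Put $c(\theta)=\lim_{x\to\infty}F(\theta,x)$.

If $c(\theta)\in\{0,\infty\}$, take $T=0$ and $h=1$. Otherwise, the quantile function $T(\theta,u)=\inf\{x\mid F(\theta,x)\ge uc(\theta)\}$ maps Lebesgue measure on $(0,1)$ to $\tilde g(\theta,x)\,dx/c(\theta)$. Let $h(\theta,u)$ be the value of $g/\tilde g$ at $(\theta,T(\theta,u))$ if this is defined and lies in $[1/C,1]$, and let it be $1$ otherwise. Then \eqref{eq-model} holds.

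For $m>1$, write $x=(x',x_m)$ and apply the case $m=1$ with parameters $(\theta,x')$ to obtain $c_1,T_1,h_1$. If $\{x'\mid c_1(\theta,x')=\infty\}$ has interior, which is a definable condition on $\theta$, put $c(\theta)=\infty$. Otherwise this set is null, and we redefine $c_1$ as $0$ on it. The induction hypothesis for the integrand $c_1$ gives $c,T',h'$. By Tonelli's theorem, the claim holds with
\[T(\theta,u)=\big(x',T_1(\theta,x',u_m)\big),\qquad h(\theta,u)=h'(\theta,u')\,h_1(\theta,x',u_m),\qquad x'=T'(\theta,u').\qedhere\]
\end{proof}

\section{Proof of Theorem~\ref{thmB}}\label{app-B}
\subsection*{Idea of proof}
Proposition~\ref{prop-model} gives a definable function $b$ at bounded distance from $\log\cL$. This alone says nothing about gradients. However, the difference $\log\cL-b$ is Lipschitz with respect to the $L^1$ distance in a bounded definable family of functions. A second application of the proposition replaces this distance by a definable function $\Delta$. Subtracting $\Delta$ from the increments of $b$ produces a \emph{definable lower bound} $\sigma$ for the slope of $\log\cL$. Since sums of $\Delta$ along definable curves are bounded, $\sigma$ cannot be small on a long range of levels.

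\medskip
We work in the setting of Theorem~\ref{thmB} and put $P_+=\{\theta\in P\mid\cL(\theta)>0\}$.

\begin{lemma}\label{lem-split}
The set $P_+$ is definable. There are definable functions $b\colon P_+\to\R$ and $\Delta\colon P_+\times P_+\to[0,\infty)$ and a constant $A$ with the following properties.
\begin{enumerate}
\item\label{S1} $|\log\cL-b|\le A$ on $P_+$.
\item\label{S2} $|(\log\cL-b)(\theta)-(\log\cL-b)(\theta')|\le\Delta(\theta,\theta')$ for all $\theta,\theta'\in P_+$.
\item\label{S3} For every definable family of maps $\gamma_r\colon E_r\to P_+$ with $E_r\subseteq\R$, there is a constant $K$ such that
\[\sum_{i=1}^N\Delta(\gamma_r(t_i),\gamma_r(s_i))\le K\]
for all $r$, all $N$ and all $s_1<t_1<\dots<s_N<t_N$ in $E_r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\tau,p,\Phi,V$ from Definition~\ref{def-admissible}. Apply Proposition~\ref{prop-model} to the integrand $g(\theta,\tau(z))p(z)$ and the weight $w=e^{V\circ\Phi}$. This weight lies between two positive constants, so $c$ is finite. We obtain
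\[\cL(\theta)=c(\theta)H(\theta),\qquad H(\theta)=\int_{(0,1)^m}e^{V(\Phi(T(\theta,u)))}\,h(\theta,u)\,du.\]
The function $H$ lies between two positive constants. Thus $P_+=\{c>0\}$ is definable, and $b=\log c$ satisfies \ref{S1}.

The map $\Xi=(\Phi\circ T,h)$ is bounded and definable. The integrand of $H$ is a Lipschitz function of $\Xi$. Hence there is a constant $A'$ with
\[|\log H(\theta)-\log H(\theta')|\le A'J(\theta,\theta'),\qquad J(\theta,\theta')=\int_{(0,1)^m}\|\Xi(\theta,u)-\Xi(\theta',u)\|\,du.\]
Proposition~\ref{prop-model}, applied to this last integral with parameters $(\theta,\theta')$, yields a definable $\Delta$ and a constant $A''$ with $A'J\le\Delta\le A''J$. This proves \ref{S2}.

Finally, the coordinates of $t\mapsto\Xi(\gamma_r(t),u)$ form a uniformly bounded definable family indexed by $(r,u)$. They are piecewise monotone with a uniformly bounded number of pieces. So $\sum_i\|\Xi(\gamma_r(t_i),u)-\Xi(\gamma_r(s_i),u)\|$ is bounded independently of $r$, $u$ and the chosen points. Integration over $u$ gives \ref{S3}.
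\end{proof}

Define $\sigma\colon P_+\to[0,\infty]$ by
\[\sigma(\theta)=\limsup_{P_+\ni\theta'\to\theta}\frac{\big(b(\theta)-b(\theta')-\Delta(\theta,\theta')\big)_+}{\|\theta-\theta'\|},\]
with $\sigma=0$ at isolated points. This function is definable. By Lemma~\ref{lem-split}\ref{S2}, the numerator is at most $(\log\cL(\theta)-\log\cL(\theta'))_+$. Therefore
\begin{equation}\label{eq-minorant}
\sigma(\theta)\le\frac{|\nabla\cL|(\theta)}{\cL(\theta)}\qquad\text{for all }\theta\in P_+.
\end{equation}

\begin{lemma}\label{lem-slow}
Let $\gamma_r\colon E_r\to P_+$ be a definable family with $b(\gamma_r(t))=t$. Let $S_r$ be the set of interior points $t$ of $E_r$ at which $\gamma_r$ is differentiable, $\sigma(\gamma_r(t))$ is finite and
\[\sigma(\gamma_r(t))\,\|\gamma_r'(t)\|<\tfrac12.\]
Then the Lebesgue measure of $S_r$ is bounded independently of $r$.
\end{lemma}
\begin{proof}
Let $t\in S_r$. By the definition of $\sigma$, all $s<t$ sufficiently close to $t$ satisfy
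\[t-s-\Delta(\gamma_r(t),\gamma_r(s))\le\tfrac12(t-s),\qquad\text{that is,}\qquad t-s\le2\Delta(\gamma_r(t),\gamma_r(s)).\]
The intervals $[s,t]$ obtained in this way form a Vitali cover of $S_r$. By Lemma~\ref{lem-split}\ref{S3}, every finite disjoint collection of them has total length at most $2K$. Vitali's covering theorem shows that $S_r$ has measure at most $2K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmB}\ref{B-gap}]
For $r\ge1$, consider the set of levels
\[E_r=\{b(\theta)\mid\theta\in P_+,\ \|\theta\|\le r,\ \sigma(\theta)<1/r\}.\]
Definable choice gives a definable family $\gamma_r\colon E_r\to P_+$ with $b(\gamma_r(t))=t$, $\|\gamma_r(t)\|\le r$ and $\sigma(\gamma_r(t))<1/r$. The coordinates of $\gamma_r$ take values in $[-r,r]$ and have boundedly many monotone pieces. Hence $\int_{E_r}\|\gamma_r'\|\le K'r$ for a constant $K'$. At almost every point of $E_r\setminus S_r$ we have $\|\gamma_r'\|\ge r/2$, so this set has measure at most $2K'$. By Lemma~\ref{lem-slow}, the measure of $E_r$ is bounded independently of $r$.

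For each $t$, the definable set $\{r\ge1\mid t\in E_r\}$ is either bounded or contains a half-line. By Fatou's lemma, the $t$ of the second kind form a set of finite measure. This set is definable, hence bounded. So there is a $t_1$ such that the definable function
\[\rho(t)=\sup\big(\{1\}\cup\{r\ge1\mid t\in E_r\}\big)\]
is finite and continuous on $(-\infty,t_1]$. Put
\[\varepsilon=e^{t_1-A},\qquad R(s)=1+\max\{\rho(t)\mid\log s-A\le t\le t_1\}.\]
Let $0<\cL(\theta)<\varepsilon$ and $r=\|\theta\|+R(\cL(\theta))$. Then $\log\cL(\theta)-A\le b(\theta)\le t_1$, so $r>\rho(b(\theta))$ and $b(\theta)\notin E_r$. Since $\|\theta\|\le r$, this forces $\sigma(\theta)\ge1/r$. Now \eqref{eq-minorant} gives \eqref{eq-gap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmB}\ref{B-KL}]
Put $\omega(\theta)=(1+\|\theta\|)^{1+\delta}$ and consider the definable function
\[\nu(t)=\inf\{\omega(\theta)\sigma(\theta)\mid\theta\in P_+,\ b(\theta)=t\}\in[0,\infty].\]
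If $\nu=\infty$ near $-\infty$, then \eqref{eq-minorant} gives the claim with $\kappa(s)=s$. Otherwise $\nu$ is finite near $-\infty$. There we choose a definable curve $\gamma$ with $b(\gamma(t))=t$ and $\omega(\gamma(t))\sigma(\gamma(t))<\nu(t)+1$.

Near $-\infty$, the coordinates $\gamma_i$ are $C^1$ and monotone. Hence
\[\lambda=\frac{\|\gamma'\|}{\omega\circ\gamma}\le\sum_i\frac{|\gamma_i'|}{(1+|\gamma_i|)^{1+\delta}}\]
is integrable near $-\infty$. The exceptional set of Lemma~\ref{lem-slow} for $\gamma$ is definable and of finite measure, so it is bounded. Thus $(\nu+1)\lambda\ge\frac12$ near $-\infty$.

The function $\lambda$ is therefore positive, definable and integrable near $-\infty$. On some half-line $(-\infty,t_2]$ it is continuous, increasing and at most $\frac14$, and there $\nu\lambda\ge\frac14$. For $0<\cL(\theta)<\varepsilon_\delta:=e^{t_2-A}$ we obtain
\[\omega(\theta)\sigma(\theta)\ge\frac1{4\lambda(b(\theta))}\ge\frac1{4\lambda(\log\cL(\theta)+A)}.\]
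By \eqref{eq-minorant}, the function $\kappa(s)=4\lambda(\log s+A)$ has the required properties.
\end{proof}

\section{Proof of Theorem~\ref{thmA}}\label{app-A}
\subsection*{Idea of proof}
If the infimum of the risk is zero, the target is a pointwise limit of a definable family and is therefore itself definable. So Theorem~\ref{thmB} applies, and a stratification extends it to nonsmooth activations. A flow grows at most like $\sqrt t$. If it stalled at a level in $(0,\varepsilon)$, then \eqref{eq-gap} would keep its speed above a multiple of $1/\sqrt t$, which is not square integrable. This last step follows \cite{SAD}.

\begin{lemma}\label{lem-target}
If $\inf\cL=0$, then $f$ agrees $\mu$-almost everywhere with a definable function $\R^{d_0}\to Y$.
\end{lemma}
\begin{proof}
Choose $\theta_j$ with $\sum_j\cL(\theta_j)<\infty$. Then $\ell(\cN_{\theta_j}(x),f(x))\to0$, and hence $\pi(\cN_{\theta_j}(x))\to f(x)$, for $\mu$-almost all $x$. Fix a nonprincipal ultrafilter $\mathcal U$ and put $\tilde f(x)=\lim_{\mathcal U}\pi(\cN_{\theta_j}(x))\in[-\infty,\infty]^{d_k}$. Applying \ref{F3} to the sets $\{(\theta,x,s)\mid\pi_i(\cN_\theta(x))<s\}$ shows that $\tilde f$ is definable. Replace its values outside $Y$ by a fixed element of $Y$.
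\end{proof}

The next lemma uses the standard arguments of \cite{BDLS,BP,BLP}. It is immediate if $\psi$ is $C^1$.

\begin{lemma}\label{lem-chain}
Suppose that $f$ is definable and that the risk is integrable. Then $\cL$ is locally Lipschitz, and the following hold.
\begin{enumerate}
\item\label{C1} Every gradient flow satisfies $(\cL\circ\Theta)'=-\|\Theta'\|^2$ almost everywhere.
\item\label{C2} There is a partition of $\R^d$ into finitely many definable sets $S$ such that $|\nabla(\cL|_S)|(\theta)\le\|v\|$ for all $\theta\in S$ and $v\in\cG(\theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $g(\theta,x)=\ell(\cN_\theta(x),f(x))$. The activation is $C^1$ outside a finite set $Q$.

\ref{C1} Fix $x$ and any locally absolutely continuous curve $\Theta$. Each preactivation $s(t)$ along $\Theta$ is locally absolutely continuous, and $s'=0$ almost everywhere on $s^{-1}(Q)$. Hence, for almost all $t$, we have $(\psi\circ s)'=as'$ for every $a\in\partial\psi(s(t))$. Induction over the layers gives, for almost all $t$,
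\[\tfrac{d}{dt}g(\Theta(t),x)=\langle v,\Theta'(t)\rangle\qquad\text{for all }v\in\operatorname{conv}B(\Theta(t),x).\]
Applied to line segments, this shows that $g(\cdot,x)$ is Lipschitz on each ball, with a $\mu$-integrable constant. So $\cL$ is locally Lipschitz. By Fubini's theorem, for almost all $t$ the displayed identity holds for $\mu$-almost all $x$. Dominated convergence then gives $(\cL\circ\Theta)'(t)=\langle v,\Theta'(t)\rangle$ for all $v\in\cG(\Theta(t))$. For a gradient flow, take $v=-\Theta'(t)$.

\ref{C2} Let $S\subseteq\R^d$ be a $C^1$ cell of dimension $e\ge1$, and let $\tau$ be as in Definition~\ref{def-admissible}. Let $Z\subseteq S\times\R^m$ be the definable set of pairs $(\theta,z)$ for which
\[g(\theta',\tau(z))-g(\theta,\tau(z))-\langle v,\theta'-\theta\rangle=o(\|\theta'-\theta\|)\qquad\text{as }S\ni\theta'\to\theta\]
fails for some $v\in B(\theta,\tau(z))$. For fixed $z$, partition $S$ into cells on which each preactivation is $C^1$ and either is constant or avoids $Q$. On the cells of dimension $e$, which are open in $S$, the expansion holds by the chain rule. Hence $\dim Z<e+m$, and the definable set $S'=\{\theta\in S\mid\dim Z_\theta=m\}$ has dimension less than $e$.

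For $\theta\in S\setminus S'$, the fiber $Z_\theta$ is a Lebesgue null set. Dominated convergence gives $\cL(\theta')-\cL(\theta)=\langle v,\theta'-\theta\rangle+o(\|\theta'-\theta\|)$ along $S$ for every $v\in\cG(\theta)$. So $S\setminus S'$ has the required property, and so does any single point. Start with $S=\R^d$, decompose $S'$ into cells and use induction on the dimension.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmA}]
If $\inf\cL>0$, take $\varepsilon=\inf\cL$. Otherwise, by Lemma~\ref{lem-target}, we may assume that $f$ is definable, since changing $f$ on a null set affects neither $\cL$ nor $\cG$. Apply Theorem~\ref{thmB} to each of the finitely many sets in Lemma~\ref{lem-chain}\ref{C2}. Take the minimum of the thresholds and the maximum of the functions $R$ and $\kappa$. We find that \eqref{eq-gap} and \eqref{eq-KL} hold on $\R^d$ with $|\nabla\cL|(\theta)$ replaced by $\|v\|$, for every $v\in\cG(\theta)$.

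Suppose that $\cL(\theta_j)\to c\in(0,\varepsilon)$ and $v_j\in\cG(\theta_j)$. Then \eqref{eq-gap} gives $(1+\|\theta_j\|)\|v_j\|\ge c/(2R(c/2))$ for large $j$. So $c$ is not a generalized critical value.

Now let $\Theta$ be a gradient flow and write $L(t)=\cL(\Theta(t))$, with $L(t_0)<\varepsilon$. By Lemma~\ref{lem-chain}\ref{C1} and the Cauchy--Schwarz inequality, $L$ is nonincreasing and
\begin{equation}\label{eq-energy}
\int_t^\infty\|\Theta'\|^2\le L(t),\qquad\|\Theta(s)-\Theta(t)\|\le\sqrt{(s-t)L(t)}\quad\text{for }s\ge t.
\end{equation}
If $L$ reaches $0$, then $\Theta$ is constant from that time on and all claims hold. So assume that $L>0$ throughout.

\ref{A-opt} Suppose that $c=\lim_{t\to\infty}L(t)$ is positive. By \eqref{eq-gap} and \eqref{eq-energy}, almost all $t\ge t_0$ satisfy
\[\|\Theta'(t)\|\ge\frac{c}{\|\Theta(0)\|+\sqrt{tL(0)}+R(c)}.\]
The right-hand side is not square integrable, which contradicts \eqref{eq-energy}.

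\ref{A-dich} Suppose that $\|\Theta(t)\|$ does not tend to infinity. Then there is an $r$ with $\|\Theta(t)\|\le r$ at arbitrarily large times. Use \eqref{eq-KL} with $\delta=1$ and put $\varphi(s)=\int_0^s\kappa(u)\,\frac{du}u$. By \ref{A-opt}, one of these times, say $t_1$, satisfies $L(t_1)<\varepsilon_1$ and $(r+2)^2\varphi(L(t_1))<1$. After $t_1$, as long as $\|\Theta\|\le r+1$, we have
\[-(\varphi\circ L)'=\frac{\kappa(L)}L\|\Theta'\|^2\ge\frac{\|\Theta'\|}{(r+2)^2}.\]
The length traveled during this time is thus at most $(r+2)^2\varphi(L(t_1))<1$. Hence $\Theta$ never leaves the ball of radius $r+1$ after $t_1$, and it has finite length. Its limit has risk $0$ by continuity.

\ref{A-rate} Use \eqref{eq-KL} with $\delta/2$. For almost all large times,
\[\Big(\frac1L\Big)'=\frac{\|\Theta'\|^2}{L^2}\ge\frac1{\kappa(L)^2M^{2+\delta}}.\]
Integration over $[t/2,t]$ gives $L(t)\le2\kappa(L(t/2))^2M(t)^{2+\delta}/t$. The integrability condition on $\kappa$ forces $\kappa(s)\to0$ as $s\to0$, so the first claim follows.

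Let $a$ and $\beta$ be the upper limits of $\log M(t)/\log t$ and $\log L(t)/\log t$. Clearly $a\ge0$, and the first claim gives $1+\beta\le2a$. Conversely, let $\beta'>\max\{\beta,-1\}$. By \eqref{eq-energy}, we have $\|\Theta(s)-\Theta(t)\|\le t^{(1+\beta')/2}$ for large $t$ and $s\in[t,2t]$. Summing over dyadic intervals gives $M(t)=O(t^{(1+\beta')/2})$. Hence $2a\le\max\{0,1+\beta\}$.
\end{proof}

\section{Proofs of Corollaries~\ref{corPoly} and~\ref{corClass}}\label{app-cor}
The derivative of a definable $C^1$ function on $\R$ has limits at $\pm\infty$, and these are finite if the function grows at most linearly. By induction, all derivatives of positive order of a SAD function are bounded.

\begin{proof}[Proof of Corollary~\ref{corPoly}]
The risk is integrable. Each $\cN_\theta$ is analytic and Lipschitz, while $f$ is not Lipschitz. So $\cN_\theta-f$ vanishes only on a Lebesgue null set, and $\cL>0$ everywhere. By Theorem~\ref{thmA}, a flow below the threshold has risk tending to $0$. It cannot converge, so it diverges.

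It remains to show $\inf\cL=0$. We use the construction of \cite[Theorem 3.5]{SAD} and track the remainder, because $\mu$ may have unbounded support. For $1\le j\le n$, choose $s_j$ with $\psi^{(j)}(s_j)\ne0$. Since $\psi^{(j+1)}$ is bounded, Taylor's formula gives, for $h>0$,
\[\langle a,x\rangle^j=\frac{j!}{h^j\psi^{(j)}(s_j)}\,\psi(s_j+h\langle a,x\rangle)+(\text{a polynomial of degree}<j)+O(h\|x\|^{j+1}).\]
The error tends to $0$ in $L^2(\mu)$ as $h\to0$. A homogeneous polynomial of degree $j$ is a linear combination of $\binom{j+d_0-1}{j}$ powers $\langle a,x\rangle^j$, and for $j=1$ a single one suffices. We remove the degrees $n,n-1,\dots,1$ in turn, choosing a new $h$ each time. This approximates each component of $f$ in $L^2(\mu)$ by a shallow network with
\[1+\sum_{j=2}^n\binom{j+d_0-1}{j}=\binom{n+d_0}{d_0}-d_0\]
neurons. Fix such an approximation and place it in the wide layer. In the other hidden layers, use $\iota_h(s)=(\psi(s_1+hs)-\psi(s_1))/(h\psi'(s_1))$ coordinatewise. We have $|\iota_h(s)|\le C|s|$, and $\iota_h\to\mathrm{id}$ locally uniformly as $h\to0$. Dominated convergence finishes the proof.
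\end{proof}

\begin{proof}[Proof of Corollary~\ref{corClass}]
The risk is integrable and positive, so Theorem~\ref{thmA} gives $\cL(\Theta(t))\to0$ and $\|\Theta(t)\|\to\infty$. By Lemma~\ref{lem-target}, we may assume that $f$ is definable.

Let $U$ be the cube. As $f$ is not almost everywhere constant on $U$, there is a coordinate vector $e$ such that $f$ jumps between $-1$ and $1$ on a positive measure set of the segments of $U$ parallel to $e$. On each segment, $f$ is piecewise constant. Hence there are $c,h_0>0$ such that
\[U_h=\{x\in U\mid x+he\in U,\ f(x+he)=-f(x)\}\]
has Lebesgue measure at least $ch$ for all $0<h\le h_0$.

The response $\cN_\theta$ is Lipschitz with constant $\Lambda=C(1+\|\theta\|)^k$, where we may take $C\ge1/h_0$. Let $h=1/\Lambda$ and $x\in U_h$. The values of $f\cN_\theta$ at $x$ and $x+he$ sum to at most $1$. So the loss at one of these points is at least $\log(1+e^{-1/2})$. Integration over $U_h$ gives $\cL(\theta)\ge c'(1+\|\theta\|)^{-k}$. With Theorem~\ref{thmA}\ref{A-rate}, we obtain $M(t)^{k+2+\delta}\ge t$ for every $\delta>0$ and all large $t$.
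\end{proof}

\section{Proof of Theorem~\ref{thmSGD}}\label{app-SGD}
\subsection*{Idea of proof}
The derivatives of the loss grow polynomially in $\theta$. While $\|\theta_n\|=O(\sqrt{t_n})$, standard martingale estimates make the accumulated errors small. Small errors in turn preserve this growth bound, through a discrete form of \eqref{eq-energy}. Inequality \eqref{eq-gap} then applies as it did for the flow.

\begin{proof}[Proof of Theorem~\ref{thmSGD}]
Take $\varepsilon$ from the proof of Theorem~\ref{thmA} and let $\cL(\theta_0)<\varepsilon$. Then $\inf\cL=0$ and \eqref{eq-gap} holds. Let $v_n$ be the sample gradient used in step $n$, and put
\[\xi_n=v_n-\nabla\cL(\theta_{n-1}),\qquad e_n=\cL(\theta_n)-\cL(\theta_{n-1})+\gamma_n\langle\nabla\cL(\theta_{n-1}),v_n\rangle.\]
Given the past, $\xi_n$ has mean zero. Summation yields
\begin{equation}\label{eq-sgd}
\cL(\theta_n)+\sum_{i\le n}\gamma_i\|\nabla\cL(\theta_{i-1})\|^2=\cL(\theta_0)+\sum_{i\le n}e_i-\sum_{i\le n}\gamma_i\langle\nabla\cL(\theta_{i-1}),\xi_i\rangle.
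\end{equation}
Both $\psi'$ and $\psi''$ are bounded, by the observation at the start of Appendix~\ref{app-cor}. So the first two $\theta$-derivatives of the sample loss are bounded by a polynomial in $\|\theta\|$, $\|x\|$ and $\|y\|$. Taylor's formula and the moment assumption give $q$ and $C_0$, independent of the step sizes, with
\[\E\big[\|\xi_n\|^2+\langle\nabla\cL(\theta_{n-1}),\xi_n\rangle^2+\gamma_n^{-2}|e_n|\;\big|\;\theta_0,\dots,\theta_{n-1}\big]\le C_0(1+\|\theta_{n-1}\|)^{2q}.\]

We may assume that $\Sigma=\sum_n\gamma_n^2(1+t_n)^q$ is finite. Put $r_n=\|\theta_0\|+1+\sqrt{\varepsilon t_n}$, and let $N$ be the first index with $\|\theta_N\|>r_N$. Stopped at $N$, the martingales $\sum\gamma_i\xi_i$ and $\sum\gamma_i\langle\nabla\cL(\theta_{i-1}),\xi_i\rangle$ have second moments $O(\Sigma)$. Moreover, $\E\sum_{i\le N}|e_i|=O(\Sigma)$. By the inequalities of Doob and Markov and the martingale convergence theorem, the following hold with probability at least $1-C\Sigma$:
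\begin{itemize}
\item $\|\sum_{i\le n}\gamma_i\xi_i\|\le1$ for all finite $n\le N$;
\item the right-hand side of \eqref{eq-sgd}, stopped at $N$, converges and never exceeds $\varepsilon'=(\cL(\theta_0)+\varepsilon)/2$.
\end{itemize}
On this event, \eqref{eq-sgd} and the Cauchy--Schwarz inequality give, for all finite $n\le N$,
\[\|\theta_n\|\le\|\theta_0\|+1+\sum_{i\le n}\gamma_i\|\nabla\cL(\theta_{i-1})\|\le r_n.\]
Hence $N=\infty$. By \eqref{eq-sgd}, the series $\sum_n\gamma_n\|\nabla\cL(\theta_{n-1})\|^2$ converges, and $\cL(\theta_n)$ has a limit $c\le\varepsilon'<\varepsilon$.

If $c>0$, then \eqref{eq-gap} gives a constant $c'>0$ with $\|\nabla\cL(\theta_{n-1})\|^2\ge c'/(1+t_n)$ for large $n$. But $\sum_n\gamma_n/(1+t_n)=\infty$, because $\gamma_n\le1$ and $t_n\to\infty$. This contradiction shows that $c=0$. In the situation of Corollary~\ref{corPoly}, the risk is continuous and positive, so $\cL(\theta_n)\to0$ forces $\|\theta_n\|\to\infty$.
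\end{proof}

\end{document}
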